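# Causal Discovery from Independent Changes without Faithfulness: A Complete Calculus and Optimal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from several domains or from a drifting system, causal directions can be sought by testing whether a conditional distribution is invariant, or whether it changes independently of the distribution of its inputs. These tests underlie CD-NOD (Huang et al., 2020). In this paper we ask which of their outcomes follow from which others, and we answer the question for variables of any type with positive densities. First, we give a polynomial-time algorithm that decides every such implication. An implication that fails already fails with two domains, yet no system of rules with boundedly many premises is complete. Second, we characterize the ambiguity left when all faithfulness assumptions are dropped: the possible sets of causal orders correspond exactly to antimatroids. Third, we show that greedy removal of sinks never reaches a dead end. On $m$ variables it finds a DAG with independently changing modules, whenever one exists, in $O(m^2)$ tests. It finds all ancestral relations shared by such DAGs in $O(m^3)$ tests. Both bounds are optimal up to constant factors.

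## 1. Introduction

Heterogeneous and nonstationary data carry causal information that a single distribution lacks. If every variable has its own generating mechanism, and the mechanisms vary for unrelated reasons, then the factors of the causal factorization change independently. Huang et al. (2020) built CD-NOD on this observation. Besides conditional independence among the observed variables, their method tests two kinds of statement. One says that a conditional distribution is invariant. The other says that $P(X_l,\mathbf Z)$ and $P(X_k\mid X_l,\mathbf Z)$ change independently. The outcomes are turned into arrows using ordinary faithfulness and their Assumption 3, which requires the modules of a wrong direction to be dependent.

For conditional independence, much is known about how test outcomes constrain one another. For independent changes the question does not seem to have been raised. It matters because both assumptions can fail. For instance, a Dirichlet-distributed probability table has independently changing modules in every order of the variables. We address the following questions.

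1. Which statements of invariance and independent change follow from a given set of such statements?
2. Without faithfulness, which sets of causal orders can be compatible with the same data?
3. How many tests are needed to find a compatible DAG, and how many to find the ancestral relations common to all compatible DAGs?

For Question 1, we give a complete calculus with two operations that runs in polynomial time (Theorem 1). By contrast, implication between general conditional independence statements is undecidable.

For Question 2, we show that the sets of variables whose distribution changes independently of the remaining conditional are closed under intersection, and that they obey no further constraint (Theorem 2). The resulting equivalence classes are too numerous to be represented by graphs.

For Question 3, the answers are nevertheless polynomial: $\Theta(m^2)$ and $\Theta(m^3)$ tests (Theorems 3 and 4). The upper bounds need no faithfulness, sparsity or restriction on functional form.

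The paper proceeds as follows. Section 2 defines the problem and reviews related work. Section 3 develops the calculus, and Section 4 applies it to causal discovery. Section 5 treats pseudo confounders and estimated dependence measures. The longer proofs are in the appendices.

## 2. Problem Definition and Related Work

In this section we define the statements under study and then relate them to earlier work.

### 2.1 Modules and Their Changes

Let $V=\{1,\dots,m\}$. The variable $X_i$ takes values in a standard Borel space with a reference probability measure $\mu_i$. For $A\subseteq V$, write $X_A=(X_i)_{i\in A}$ and $\mu_A=\bigotimes_{i\in A}\mu_i$. We abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$. As in CD-NOD, the domain or time index $C$ is a random variable.

**Assumption 1 (Positivity).** Given $C=c$, the vector $X_V$ has a jointly measurable density $p(x\mid c)>0$ with respect to $\mu_V$.

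A *model* is a law for $C$ together with such a density. Counting and Lebesgue measure are covered, since each is equivalent to a probability measure. A model is *finite* if $C$ and all $X_i$ take finitely many values.

For $S\subseteq U\subseteq V$, let $p_U$ be the marginal density and put $q_{U|S}=p_U/p_S$. The *module* $P(U|S)$ is the conditional distribution of $X_{U\setminus S}$ given $X_S$ in domain $C$. Formally, it is the random probability measure $q_{U|S}(\cdot\mid C)\,\mu_U$. This is the constructed joint distribution of Huang et al., with $\mu_S$ in place of the pooled marginal. Let $\mathcal M_{U|S}$ be the $\sigma$-field it generates, completed by null sets. When $S=\emptyset$ we write $P(U)$ and $\mathcal M_U$.

By Doob's theorem on measurable densities, the density of a dominated random measure on a standard Borel space can be chosen jointly measurable in the point and the measure (Dellacherie and Meyer, 1982, Chapter V). We always use such versions. For $S\subseteq W\subseteq U$ we have $q_{U|S}=q_{W|S}\,q_{U|W}$, and $q_{W|S}$ is a marginal of $q_{U|S}$. Hence

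$$\mathcal M_{U|S}=\mathcal M_{W|S}\vee\mathcal M_{U|W}.\tag{1}$$

**Definition 1 (Statements).** Let $S\subseteq U$.

- *Independent change*, written $S\lhd U$, means that $P(S)$ and $P(U|S)$ are independent.
- *Invariance*, written $S\equiv U$, means that $P(U|S)$ is almost surely constant.

A set $S$ is *exogenous* if $S\lhd V$. A set $\Gamma$ of statements *implies* a statement if the latter holds in every model satisfying $\Gamma$.

In this notation, CD-NOD detects changing modules by testing $S\equiv S+i$. It orients an edge by testing $Z+l\lhd Z+l+k$ and the same statement with $l$ and $k$ exchanged.

Two rules are immediate from (1). For $S\subseteq W\subseteq U$:

- *Restriction:* $S\lhd U$ implies $S\lhd W$.
- *Transitivity:* $S\lhd W$ and $W\lhd U$ imply $S\lhd U$, because $\mathcal M_S$, $\mathcal M_{W|S}$ and $\mathcal M_{U|W}$ are then mutually independent.

**Definition 2 (Validity).** A DAG is *valid* if $p(\cdot\mid C)$ almost surely factorizes according to it and its $m$ modules are mutually independent. An order of $V$ is *valid* if its complete DAG is valid.

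When mechanisms change independently and there are no confounders, the true DAG is valid. If nothing else is assumed, any valid DAG could be the true one. We will use two elementary facts.

- **(V1)** An order with prefixes $S_0\subset\dots\subset S_m$ is valid if and only if $S_{j-1}\lhd S_j$ for all $j$, and if and only if every $S_j$ is exogenous. This follows from (1).
- **(V2)** Suppose that $p(\cdot\mid C)$ factorizes according to $G$, and let $\pi$ be any topological order of $G$. Then $G$ is valid if and only if $\pi$ is, because they have the same conditional densities.

### 2.2 Related Work

The logic of conditional independence is well studied. Some fragments have complete axiomatizations (Geiger and Pearl, 1993). The full theory has no finite one (Studený, 1992), and its implication problem is undecidable (Kühne and Yashfe, 2022; Li, 2023).

A single statement $S\lhd U$ is what Florens et al. (1990) call a Bayesian cut, a probabilistic counterpart of weak exogeneity (Engle et al., 1983). Its connection with sufficiency is classical. For categorical variables, the causal de Finetti theorem of Guo et al. (2023) expresses it through conditional independences between repeated samples. Lemma 1 below is a version of this connection, proved here in the form we need. Particular laws with several valid orders are known as strong hyper Markov laws (Dawid and Lauritzen, 1993; Geiger and Heckerman, 1997; Byrne and Dawid, 2014). We know of no earlier description of all the patterns that can occur.

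In causal discovery, Ghassami et al. (2018) use independent changes in linear systems. Guo et al. (2023) recover a DAG by finding sinks, under faithfulness for the exchangeable sample. Reizinger et al. (2025) weaken the amount of variability required. Weaker forms of faithfulness suffice if one searches over all orders (Raskutti and Uhler, 2018) or performs hard interventions (Mazaheri et al., 2026). Sink elimination itself is an old strategy (Dor and Tarsi, 1992; Peters et al., 2014). What we add is that, for independent changes, it is complete and optimal with no faithfulness condition at all.

## 3. A Complete Calculus of Invariance and Independent Changes

In this section we first express both kinds of statement as sufficiency properties. We then give the decision procedure and two of its consequences.

### 3.1 Reduction to Sufficiency

Define the *head* $H$ of $S\lhd U$ to be $S$, and the head of $S\equiv U$ to be $U$. Either statement then says that $P(H)$ and $P(U|S)$ are independent. Indeed, $P(U|S)$ is a function of $P(U)$, so it is independent of $P(U)$ exactly when it is constant. We write both kinds of statement as $(H;S,U)$. A statement is *trivial* if $S=U$ or $H=\emptyset$.

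As a device for the proofs, let $X^1,X^2,\dots$ be conditionally independent draws from $p(\cdot\mid C)$. For a bounded measurable function $\theta$ of $C$, put

$$\theta_A^n=E[\theta\mid X_A^1,\dots,X_A^n].$$

Equalities between random variables hold almost surely, and $\|\cdot\|$ is the $L^2$ norm.

**Lemma 1.** *The statement $(H;S,U)$ holds if and only if $\theta_S^n=\theta_U^n$ for every $n$ and every bounded $\mathcal M_H$-measurable $\theta$.*

**Lemma 2.** *Let $\theta$ be a bounded measurable function of $C$.*

*(a) If $A\subseteq B$, then $\|\theta_A^n\|\le\|\theta_B^n\|$, with equality only if $\theta_A^n=\theta_B^n$.*

*(b) If $\theta_A^n=\theta_B^n$, then both equal $\theta_{A\cap B}^n$.*

*(c) As $n\to\infty$, $\theta_A^n$ converges in $L^2$ to $E[\theta\mid\mathcal M_A]$.*

Both lemmas are proved in Appendix A. Part (b) is the familiar intersection argument for positive densities (see Pearl, 1988).

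### 3.2 Deciding Implications

Fix a target statement $(R;S_0,U_0)$. The procedure collects sets of variables that are forced to be equally informative about $P(R)$, and stores them in *blocks*. A block consists of a set called its *base* and one or more supersets of the base called its *tops*. We write $[B,T]$ for the block with base $B$ and single top $T$.

**Algorithm 1: Deciding an Implication**

1. **Input:** a set $\Gamma$ of premises and a target $(R;S_0,U_0)$.
2. Start with the two blocks $[R,R]$ and $[U_0,U_0]$.
3. Apply the following operations, in any order, until neither applies.
   - (*Activation*) If the head of an unused premise $(H;S,U)$ contains the base of some block, add the block $[S,U]$ and mark the premise as used.
   - (*Merging*) Draw an arrow from one block to another whenever the base of the first is contained in a top of the second. If there is a directed cycle, replace its blocks by a single block. Its base is the intersection of their bases, and its tops are all their tops.
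4. **Output:** "implied" if some base is empty, or if the block having $U_0$ as a top has its base contained in $S_0$. Otherwise, output "not implied".

Two blocks with a common top form a cycle, so the block in Step 4 is unique. There are at most $|\Gamma|$ activations and $|\Gamma|+1$ merges. The running time is therefore polynomial in $m$ and $|\Gamma|$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 outputs "implied" if and only if $\Gamma$ implies the target. When it outputs "not implied", there is a model with two equally likely domains that satisfies $\Gamma$ and violates the target. In this model each $X_i$ consists of at most $|\Gamma|+2$ bits.*

*Basic idea of the proof.* Information about $P(R)$ cannot decrease along an arrow, so it is constant on a cycle. Lemma 2(b) then permits intersecting the bases. Conversely, the final blocks can be ordered along the arrows. We pass a binary domain index through a chain of noisy channels, one for each block, and hide each output in the parity of bits held by the corresponding base. What a set of variables reveals about the domain then depends only on the highest base it contains. The complete proof is in Appendix B. $\square$

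Parity sharing is standard in cryptography (Ito et al., 1987), and Ishai et al. (2013) combined secret sharing with chains of lossy channels.

Two examples illustrate the procedure.

**Example 1 (Intersection).** The following rule is sound:

$$S\lhd U\ \text{ and }\ T\lhd U\quad\Longrightarrow\quad S\cap T\lhd U.\tag{2}$$

Here $R=S\cap T$, so both premises are activated. The blocks $[S,U]$, $[T,U]$ and $[U,U]$ share a top and merge into a block with base $S\cap T$.

Positivity is needed for this rule. Let $X_1=X_2$ be a bit whose bias differs between two domains, and let $X_3$ be a fixed noisy copy of it. With modules defined on the common support, $\{1,3\}$ and $\{2,3\}$ are exogenous but $\{3\}$ is not.

**Example 2 (A Mixed Rule).** The statements $\{1\}\equiv\{1,2\}$ and $\{2\}\lhd\{1,2\}$ imply $\emptyset\equiv\{2\}$. Both premises are activated, and their blocks merge with empty base. Thus, if the mechanism from $X_1$ to $X_2$ is invariant and the distribution of $X_2$ changes, the anticausal modules must be dependent. In this case Assumption 3 of Huang et al. holds automatically.

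### 3.3 Realizable Test Outcomes and Finite Rule Systems

Define the *product* of finitely many models by running them independently. The index $C$ is the tuple of their indices, and $X_i$ is the tuple of their $i$th variables. A module of the product determines, and is determined by, the corresponding modules of the factors. Hence a statement holds in the product if and only if it holds in every factor. Geiger and Pearl (1993) use such products for conditional independence.

**Corollary 1.** *For every $\Gamma$, there is a finite model in which exactly the statements implied by $\Gamma$ hold.*

*Proof.* Take the product of the models given by Theorem 1, one for each statement that is not implied. If there is none, take a model with one domain. $\square$

A list of test outcomes is therefore realizable if and only if no rejected statement is implied by the accepted ones. This can be checked in polynomial time.

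The cycles in Algorithm 1 can be arbitrarily long, and this is unavoidable. The example below adapts the cyclic pattern of Studený (1992).

**Corollary 2.** *No sound and complete system of inference rules for the statements of Definition 1 has a bounded number of premises per rule.*

*Proof.* Let $n\ge3$ and label the variables $0,1,\dots,n$. Put

$$\Gamma_n=\big\{\{0,i\}\lhd\{0,i,i+1\}: i=1,\dots,n\big\},$$

where $n+1$ is read as $1$. For the target $\{0\}\lhd\{0,1\}$, all premises are activated. Their blocks form a cycle, with arrows from $i$ to $i-1$. The merged block has base $\{0\}$ and absorbs both initial blocks, so the target is implied.

Now run the algorithm on a proper subset $\Gamma'\subset\Gamma_n$ and a nontrivial target. We claim that every block has one of two forms:

- it is $[A,A]$ with $A\in\{R,U_0\}$ and contains no premise;
- it contains exactly one premise $i$, has base $\{0,i\}$, and has tops among $\{0,i\}$ and $\{0,i,i+1\}$.

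Only merging needs to be checked. A path through a block of the first form concatenates two inclusions. A cycle containing two or more blocks of the second form would therefore give a cycle among premises, which is impossible when an index is missing. In a cycle containing exactly one, each $[A,A]$ satisfies $\{0,i\}\subseteq A\subseteq\{0,i,i+1\}$, so the result has the second form. In a cycle containing none, $R=U_0$ and the result has the first form.

Thus no base is empty, and the target can be implied only if $S_0=\{0,i\}$ and $U_0=\{0,i,i+1\}$ for an activated premise $i$. If $R=U_0$, nothing is activated, since all heads have two elements. So $R=S_0$, and the target belongs to $\Gamma'$.

It follows that $\Gamma_n$, together with the trivial statements, is closed under every sound rule with fewer than $n$ premises. It is not closed under implication. $\square$

## 4. Causal Discovery without Faithfulness

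We now use the calculus to describe the valid orders, to search among them, and to show that the search is optimal.

### 4.1 The Possible Equivalence Classes

**Definition 3 (Convex Geometry).** A *closure system* is a family of subsets of $V$ that contains $\emptyset$ and $V$ and is closed under intersection. It is a *convex geometry* if every member other than $V$ can be enlarged by one element to another member. An order *follows* a family if all its prefixes belong to the family.

The complements of the members of a convex geometry form an antimatroid (see Edelman and Jamison, 1985). The ancestral sets of a DAG form a convex geometry, but general convex geometries need not be closed under union.

**Lemma 3.** *For every closure system $\mathcal F$, there is a finite model in which, for all $\emptyset\ne S\subsetneq U$, the statement $S\lhd U$ holds if and only if $S\in\mathcal F$.*

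**Theorem 2.** *Under Assumption 1:*

*(1) A family of sets is the family of exogenous sets of some model if and only if it is a closure system.*

*(2) A nonempty set of orders is the set of valid orders of some model if and only if it is the set of orders that follow some convex geometry.*

*In both parts the model can be taken to be finite.*

The proofs are in Appendix C.

**Remark.** The equivalence classes are very numerous. Fix $v$, and let $\mathcal A$ be any family of $\lfloor m/2\rfloor$-element subsets of $V-v$. The sets that contain $v$ or contain no member of $\mathcal A$ form a convex geometry, and different choices of $\mathcal A$ give different sets of orders. This yields $2^{\binom{m-1}{\lfloor m/2\rfloor}}$ classes. There are only $2^{O(m^2)}$ graphs on $V$ with a fixed number of edge types, so no such graphs can represent all the classes.

Comparing the two directions of a pair can also mislead. Apply Corollary 1 on $V=\{1,2,3\}$ to

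$$\Gamma=\big\{\{1\}\lhd V,\ \{1,2\}\lhd V,\ \{3\}\lhd\{2,3\}\big\}.$$

Algorithm 1 shows that $\{2\}\lhd\{2,3\}$ fails in the resulting model, and that the only valid order is $1,2,3$. The two-variable direction rule, applied to $X_2$ and $X_3$, returns $3\to2$. Every valid DAG contains $2\to3$.

### 4.2 Recovery of a Valid DAG and of the Identifiable Ancestors

Call a set *reachable* if it can be obtained from $V$ by deleting one element at a time, with every set along the way exogenous.

**Algorithm 2: Sink Elimination**

1. **Input:** a protected set $A\subseteq V$.
2. Set $K=V$.
3. While some $v\in K\setminus A$ satisfies $K-v\lhd K$, delete any such $v$ from $K$.
4. **Output:** the remaining set $K(A)$ and the order of the deletions.

Each run uses at most $m(m+1)/2$ tests.

**Theorem 3.** *Under Assumption 1, the following hold for all choices made in Step 3.*

*(1) The set $K(A)$ is the smallest reachable set containing $A$.*

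*(2) A valid DAG exists if and only if $K(\emptyset)=\emptyset$. In that case the reversed order of deletions is valid. A further $m(m-1)/2$ conditional independence tests give a valid DAG from which no edges can be removed without losing validity.*

*(3) Suppose that a valid DAG exists, and let $u\ne v$. Then $u$ is an ancestor of $v$ in every valid DAG if and only if $u\in K(\{v\})$.*

*Basic idea of the proof.* The algorithm may delete a variable that is not a sink of the true DAG. By (2), however, intersecting the prefixes of the true order with the current set again gives exogenous sets. The true order therefore remains valid on the variables that are left. The complete proof is in Appendix C. $\square$

By part (3), $m$ runs find every ancestral relation that validity determines, and no other.

**Remark.** The direction of the search matters. Apply Lemma 3 to $\{\emptyset,\{1\},\{3\},\{1,2\},\{1,2,3\}\}$. A search that starts from sources may accept $3$ as its first variable and then find no continuation, although the order $1,2,3$ is valid.

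### 4.3 Optimality

Consider adaptive, randomized algorithms with access to exact tests. They may test any statement of Definition 1. They may also test any conditional independence between disjoint sets of observed variables, with or without $C$ in the conditioning set.

**Theorem 4.** *Let $m\ge2$. Suppose that, on every finite model with a valid DAG, an algorithm uses at most $N$ tests and succeeds with probability greater than $1/2$.*

*(1) If its task is to output a valid DAG, then $N\ge m(m-1)/e^2$.*

*(2) If its task is to output the ancestral relations common to all valid DAGs, then $N\ge(k^3-4k)/3$, where $k=\lfloor m/3\rfloor$.*

*Basic idea of the proof.* Lemma 3 lets us hide any closure system so that a test reveals only whether one set belongs to it. For part (1) we hide one chain of length $m$. For part (2) we hide $k$ chains of length $k$. The complete proof is in Appendix D. $\square$

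## 5. Extensions

In this section we relax the independence of the modules and the exactness of the tests.

### 5.1 With Pseudo Confounders

Pseudo confounders make several modules change together. Theorem 3 detects exactly when some dependence between modules is unavoidable, namely when $K(\emptyset)\ne\emptyset$.

One may then ask for an ordered partition of $V$ into groups of at most $s$ variables such that the conditionals of the groups, given the preceding groups, change independently. Allow Step 3 to delete any nonempty $D\subseteq K$ with $|D|\le s$ and $K\setminus D\lhd K$. This version finds such a partition whenever one exists, using $O(m^{s+1})$ tests. The proof of Theorem 3(1) applies unchanged, because intersecting a chain with a fixed set cannot enlarge its steps.

### 5.2 With Estimated Dependence Measures

Fix finite state spaces and $\delta>0$. Let $\mathcal P_\delta$ be the set of laws of $P(V)$ supported on tables whose entries are all at least $\delta$. For $\Pi\in\mathcal P_\delta$, let $d_\Pi(K,v)\ge0$ measure the dependence between $P(K-v)$ and $P(K|K-v)$. We require that it vanish exactly under independence and be continuous under weak convergence of $\Pi$. HSIC with fixed Gaussian kernels on the tables is an example (Gretton et al., 2005).

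Modify Algorithm 2, with $A=\emptyset$, to delete at each step a variable with the smallest *estimated* dependence. No threshold is needed.

**Proposition 1.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $\Pi\in\mathcal P_\delta$ has a valid order and all estimates are accurate to within $\eta$, then every deletion satisfies $d_\Pi(K,v)\le\varepsilon$.*

*Proof.* Otherwise there are counterexamples $\Pi_n$ with estimation errors tending to zero. The set $\mathcal P_\delta$ is weakly compact. Along a subsequence, $\Pi_n$ converges to some $\Pi$, while a valid order, the sequence of deletions and the offending step all stay fixed.

By continuity and (V1), $\Pi$ has a valid order, and each deleted variable minimizes $d_\Pi(K,\cdot)$. By Theorem 3, every nonempty reachable set admits a deletion with zero dependence. By induction, every deletion has $d_\Pi(K,v)=0$. This contradicts $d_\Pi(K,v)\ge\varepsilon$ at the offending step. $\square$

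The accuracy $\eta$ does not depend on $\Pi$, so this guarantee is uniform without any strong-faithfulness margin. It concerns approximate validity of the output, and the proof gives no explicit rate.

## 6. Discussion and Conclusions

This paper studied the logical relations among the invariance and independent-change statements tested by CD-NOD. Assuming only positive densities, we obtained (1) a complete polynomial-time calculus, (2) an exact description of the possible sets of valid causal orders, and (3) search procedures whose numbers of tests are optimal up to constant factors. Faithfulness-type assumptions can make the valid DAG unique. They are not needed to find a valid DAG, or to determine which ancestral relations all valid DAGs share.

Several questions remain open. First, our constructions use variables with many states, and we do not know which convex geometries occur for binary or Gaussian variables. Second, the calculus does not cover independence between two arbitrary modules, nor premises stating conditional independence among the observed variables. Third, explicit sample sizes for Proposition 1 and an empirical evaluation are still needed.

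## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a value $x=(x^1,\dots,x^n)$ of $(X_U^1,\dots,X_U^n)$, put

$$a(x)=\prod_{t=1}^n p_S(x_S^t\mid C),\qquad b(x)=\prod_{t=1}^n q_{U|S}(x^t\mid C).$$

The sample has the positive density $E[a(x)b(x)]$, so its law has the same null sets as $\mu_U^n$. The quantities $E[a]$, $E[b]$ and $E[ab]$ are positive and finite for almost every $x$. By Bayes' formula,

$$\theta_S^n(x)=\frac{E[\theta a]}{E[a]},\qquad \theta_U^n(x)=\frac{E[\theta ab]}{E[ab]}.$$

Since $S\subseteq H$, the variable $a(x)$ is $\mathcal M_H$-measurable. The variable $b(x)$ is $\mathcal M_{U|S}$-measurable. If these two $\sigma$-fields are independent, then $E[b]$ factors out of the second ratio and cancels. This proves one direction.

Conversely, suppose that the ratios agree for all $n$ and all bounded $\mathcal M_H$-measurable $\theta$. Put $\beta(x)=E[ab]/E[a]$, which is not random. Then $E[\theta ab]=E[\theta a]\,\beta$ for almost every $x$. Consider the two finite measures

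$$F\mapsto\int E[Fab]\,d\mu_U^n,\qquad F\mapsto\int E[Fa]\,\beta\,d\mu_U^n$$

on the product of the Borel $\sigma$-field and $\mathcal M_H$. They agree on rectangles, so they are equal.

Take $F=\theta\prod_t f_t(x^t)/a(x)$, with $\theta$ and the $f_t$ bounded and nonnegative. This gives

$$E\Big[\theta\prod_{t=1}^n\int f_t\,dP(U|S)\Big]=E[\theta]\int\prod_{t=1}^n f_t(x^t)\,\beta(x)\,d\mu_U^n .$$

Comparison with the case $\theta=1$ shows that $\theta$ is uncorrelated with every product $\prod_t\int f_t\,dP(U|S)$. These products are bounded, are closed under multiplication, and generate $\mathcal M_{U|S}$. By the monotone class theorem, $\mathcal M_H$ and $\mathcal M_{U|S}$ are independent. $\square$

**Proof of Lemma 2.** (a) The variable $\theta_A^n$ is an orthogonal projection of $\theta_B^n$.

(b) Write $\theta_A^n=f(x_A)$ and $\theta_B^n=g(x_B)$, where $x_A$ collects all $n$ observations on $A$. By positivity, $f=g$ almost everywhere for the product measure $\mu_V^n$. By Fubini's theorem, we can fix $x_{B\setminus A}$ so that the equality holds for almost every $x_A$. Thus $\theta_A^n$ is almost surely a function of the observations on $A\cap B$. The tower property gives $\theta_A^n=\theta_{A\cap B}^n$.

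(c) By martingale convergence, $\theta_A^n\to E[\theta\mid X_A^1,X_A^2,\dots]$. The infinite sample determines $P(A)$, by the law of large numbers. Its conditional law given $C$ depends only on $P(A)$, so it is independent of $C$ given $\mathcal M_A$. The limit therefore equals $E[\theta\mid\mathcal M_A]$. $\square$

## Appendix B. Proof of Theorem 1

**Soundness.** Fix a model satisfying $\Gamma$. Write $A\approx A'$ if $\theta_A^n=\theta_{A'}^n$ for all $n$ and all bounded $\mathcal M_R$-measurable $\theta$. Say that $A$ *determines* $R$ if $\mathcal M_R\subseteq\mathcal M_A$.

If $A$ determines $R$, then so does every superset of $A$, by (1). So does every $A'\approx A$, because Lemma 2(c) gives $\theta=E[\theta\mid\mathcal M_A]=E[\theta\mid\mathcal M_{A'}]$.

We show by induction that the base $B$ of every block determines $R$ and satisfies $B\approx T$ for each top $T$ of that block. This holds for the initial blocks, since $R\subseteq U_0$.

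Suppose that $(H;S,U)$ is activated. Since $H$ contains a base, $\mathcal M_R\subseteq\mathcal M_H$. Lemma 1 then gives $S\approx U$. The set $U\supseteq H$ determines $R$, and hence so does $S$.

Suppose that a cycle with bases $B_1,\dots,B_r$ is merged. For each $i$, choose a top $T_{i+1}$ of the next block with $B_i\subseteq T_{i+1}$, reading indices cyclically. For all $\theta$ and $n$ as above,

$$\|\theta_{B_i}^n\|\le\|\theta_{T_{i+1}}^n\|=\|\theta_{B_{i+1}}^n\|.$$

Going around the cycle shows that all these inequalities are equalities. By Lemma 2(a), $B_i\approx T_{i+1}\approx B_{i+1}$. Repeated use of Lemma 2(b) gives $\bigcap_iB_i\approx B_1$. The merged block therefore has both properties.

Finally, suppose that the output is "implied". If a base is empty, then $\mathcal M_R$ is trivial and the target holds. Otherwise, some base $B$ satisfies $B\subseteq S_0\subseteq U_0$ and $B\approx U_0$. Lemma 2(a) gives $S_0\approx U_0$, and the target holds by Lemma 1.

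**Completeness.** Suppose that the output is "not implied". The final arrow graph is acyclic. Number the blocks $1,\dots,k$ so that every arrow goes to a larger number. Their bases $B_1,\dots,B_k$ are nonempty.

Let $C$ be uniform on $\{-1,1\}$. Let $N_1,\dots,N_k$ be signs, independent of one another and of $C$, with $\Pr(N_j=1)=3/4$. Put

$$Z_{k+1}=C,\qquad Z_j=N_jZ_{j+1}\quad(j=k,\dots,1).$$

Given these variables, and independently for each $j$, draw $(W_{ij})_{i\in B_j}$ uniformly from the sign vectors whose product is $Z_j$. Let $X_i=(W_{ij})_{j:\,i\in B_j}$. A variable lying in no base is constant. Every configuration has positive probability in both domains, and each $X_i$ has at most $k\le|\Gamma|+2$ bits.

Define the *level* of a set by

$$\ell(A)=\max\{j:B_j\subseteq A\},$$

with $\ell(A)=0$ if $A$ contains no base.

If $B_j\not\subseteq A$, the signs $W_{ij}$ with $i\in A\cap B_j$ are uniform and independent of $C$, the $Z$'s and the signs of the other blocks. If $B_j\subseteq A$, they reveal $Z_j$ through their product $z_j$ and are otherwise uniform. Hence $p_A(x_A\mid c)$ is a constant multiple of

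$$\Pr\big(Z_j=z_j\text{ for all }j\text{ with }B_j\subseteq A\ \big|\ C=c\big).$$

Since $C,Z_k,\dots,Z_1$ is a Markov chain, it follows that

$$p_A(x_A\mid c)=r_A(x_A)\,\big(1+\rho_{\ell(A)}\,c\,z_{\ell(A)}\big).$$

Here $r_A>0$ does not depend on $c$, $\rho_j=2^{j-k-1}$ for $j\ge1$, and we set $\rho_0=0$ and $z_0=1$.

The likelihood ratio $p_A(\cdot\mid1)/p_A(\cdot\mid-1)$ thus depends on $A$ only through $\ell(A)$. Different levels give different ratios, because their maxima $(1+\rho_j)/(1-\rho_j)$ differ. The module $P(U|S)$ is invariant exactly when $S$ and $U$ have the same likelihood ratio. Therefore

$$S\equiv U\quad\Longleftrightarrow\quad\ell(S)=\ell(U).\tag{3}$$

In particular, $P(A)$ is constant if and only if $\ell(A)=0$.

Moreover, if $T$ is a top of block $j$, then

$$B_j\subseteq A\subseteq T\quad\Longrightarrow\quad\ell(A)=j.\tag{4}$$

Indeed, any other base $B_i\subseteq A$ gives an arrow from $i$ to $j$, so that $i<j$.

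Now let $(H;S,U)$ be a premise. If it was activated, then $U$ is a top of a final block whose base lies in $S$, because merging keeps tops and only shrinks bases. By (3) and (4), $P(U|S)$ is constant. If it was not activated, then $H$ contains no base, so $P(H)$ is constant. In both cases the premise holds.

It remains to check the target. Let block $j$ have $U_0$ as a top. By (4), $\ell(U_0)=j$. Since $S_0\subseteq U_0$ and $B_j\not\subseteq S_0$, we have $\ell(S_0)<j$. So $P(U_0|S_0)$ differs between the two domains. The set $R$ is a top of some block, so $\ell(R)\ge1$ and $P(R)$ also differs between them. Two nonconstant functions of a binary variable are dependent. Hence the target fails. $\square$

## Appendix C. Proofs of Lemma 3 and Theorems 2 and 3

**Proof of Lemma 3.** Apply Corollary 1 to $\Gamma=\{S\lhd V:S\in\mathcal F\}$. If $S\in\mathcal F$, restriction gives $S\lhd U$ for every $U\supseteq S$.

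Let $R\notin\mathcal F$ and $U_0\supsetneq R$, and run Algorithm 1 on the target $R\lhd U_0$. Every base contains the nonempty set $R$ throughout the run. The activated premises are therefore those with $S\supseteq R$. Their blocks share the top $V$. They merge into a block whose base $\bar R$ is the smallest member of $\mathcal F$ containing $R$, and $\bar R\supsetneq R$.

The block $[U_0,U_0]$ joins this block if $\bar R\subseteq U_0$ and otherwise stays separate. No arrow enters $[R,R]$, so the run ends. The base examined in Step 4 is $\bar R$ or $U_0$, and neither is contained in $R$. Hence the target is not implied. $\square$

The remaining proofs use the following consequence of (2).

**Observation.** If $F_0\supset\dots\supset F_r$ are exogenous sets, each obtained from the previous one by a single deletion, and $E$ is exogenous, then the sets $E\cap F_j$ are exogenous and consecutive ones differ by at most one element.

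**Proof of Theorem 2.** Part (1) follows from (2) and Lemma 3. The "if" direction of part (2) follows from Lemma 3 and (V1).

For the converse, take a model with a valid order. By (V1), $\emptyset$ is reachable. If $E$ and $F$ are reachable, first descend from $V$ to $E$. Then follow a chain from $V$ to $F$, intersected with $E$. By the Observation, this reaches $E\cap F$. Every reachable set other than $V$ has a reachable predecessor with one more element. So the reachable sets form a convex geometry. By (V1), the orders that follow it are exactly the valid ones. $\square$

Taking $F=\emptyset$ in this argument proves one more fact.

- **(V3)** If a valid order exists, every reachable set is a prefix of a valid order.

**Proof of Theorem 3.** (1) By transitivity, the current set $K$ is always exogenous. So the output $K$ is reachable and contains $A$.

Let $F\supseteq A$ be reachable through a chain $V=F_0\supset\dots\supset F_r=F$. Suppose that $K\not\subseteq F$, and take the first $j$ with $K\not\subseteq F_j$. Then $K\cap F_j=K-v$ for some $v\in K\setminus A$. This set is exogenous by (2), so $K-v\lhd K$ by restriction. This contradicts termination. Hence $K\subseteq F$.

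(2) By (V1) and (V2), a valid DAG exists if and only if $\emptyset$ is reachable. By part (1), this means $K(\emptyset)=\emptyset$. The reversed order of deletions is then valid by (V1).

Let $L_v$ be the set of predecessors of $v$ in this order. For $u\in L_v$, keep the edge $u\to v$ unless $X_u$ and $X_v$ are independent given $(X_{L_v-u},C)$. For almost every $c$ and each discarded $u$, the conditional density of $X_v$ given $X_{L_v}$ agrees almost everywhere with a function not involving $x_u$. By the Fubini argument of Lemma 2(b), it agrees with a function involving no discarded coordinate.

Thus $p(\cdot\mid C)$ factorizes according to the resulting DAG, which is valid by (V2). A factorization according to a subgraph omitting a kept edge would imply the conditional independence tested for that edge. So no such subgraph is valid.

(3) In a valid DAG, the set consisting of $v$ and its ancestors is a prefix of a topological order. It is reachable by (V1) and (V2), so it contains $K(\{v\})$.

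Conversely, let $u\notin K(\{v\})$. By (V3), $K(\{v\})$ is a prefix of a valid order, and $v$ precedes $u$ in that order. Its complete DAG is valid, and in that DAG $u$ is not an ancestor of $v$. $\square$

## Appendix D. Proof of Theorem 4

**Reduction to membership questions.** Given a closure system $\mathcal F$, multiply the model of Lemma 3 by two further models.

- In the first, every pair of variables receives its own pair of dependent bits, with a fixed positive joint law.
- In the second, every variable receives a private bit. Its bias is $1/3$ or $2/3$, according to its own independent fair coordinate of $C$.

All independent-change statements hold in both factors. The first makes every conditional independence between nonempty disjoint sets of observed variables fail. The second makes every nontrivial invariance fail. In the product, each test therefore either has an answer known in advance or asks whether one set belongs to $\mathcal F$.

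We draw $\mathcal F$ at random. By averaging, we may fix the algorithm's random seed so that it succeeds with probability greater than $1/2$. We omit questions whose answers are known in advance, as well as repeated questions. The string of answers, padded with "no" to a fixed length, then determines the entire run.

**Part (1).** Let $\mathcal F$ consist of the prefixes of a uniformly random order $\pi$. Then $\pi$ is the only valid order, so by (V2) any valid DAG determines $\pi$. A run receives at most $m-1$ answers "yes". Hence

$$\frac{m!}{2}<\sum_{r=0}^{m-1}\binom Nr .$$

If $N\le m-2$, the right side is at most $2^{m-2}\le m!/2$, which is impossible. So $N\ge m-1$, and the right side is at most $(eN/(m-1))^{m-1}$. Also,

$$m!\ge e(m/e)^m\ge2(m/e)^{m-1}.$$

Combining these bounds gives $N\ge m(m-1)/e^2$.

**Part (2).** We may assume $k\ge1$. Split $V$ into $\{a_1,\dots,a_k\}$ and a set $Q$ with $|Q|\ge2k$. Independently for each $j$, draw a uniformly random sequence of $k$ distinct elements of $Q$. Let $D_{j,t}$ be the set of its first $t$ elements. Let $\mathcal F$ consist of

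- all subsets of $Q$;
- all supersets of $Q$;
- the sets $(Q\setminus D_{j,t})+a_j$ for $1\le j,t\le k$.

This is a closure system. Indeed, sets of the third kind are nested for equal $j$ and intersect inside $Q$ for different $j$. The intersection of such a set with a superset of $Q$ is either the set itself or a subset of $Q$. The other cases are clear.

Every order that lists $Q$ first is valid. By Theorem 3(1),

$$K(\{a_j\})=(Q\setminus D_{j,k})+a_j.$$

A correct output therefore determines every $D_{j,k}$.

The only informative questions ask whether a given set $D\subseteq Q$, with $1\le|D|\le k$, equals $D_{j,|D|}$. Append to the algorithm the questions that check its $k$ proposed sets $D_{j,k}$, unless they have been asked already. Pad the answers to length $N+k$.

Fix the answer string of a successful run, and let $r$ be its number of answers "yes". For each $j$, the confirmed sets are nested, with distinct sizes $0<\ell_1<\dots<\ell_h=k$. Put $\ell_0=0$ and $t_i=\ell_i-\ell_{i-1}$. The probability that all these sets are initial segments of the $j$th sequence is

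$$\prod_{i=1}^h\binom{|Q|-\ell_{i-1}}{t_i}^{-1}.$$

We have $|Q|-\ell_{i-1}\ge k+t_i$. For $1\le t\le k$,

$$\binom{k+t}{t}=\prod_{s=1}^t\frac{k+s}{s}\ge k\,2^{t-1}.$$

Over all $k$ sequences there are $r$ gaps $t_i$, and they sum to $k^2$. The fixed answer string therefore has probability at most $(2/k)^r2^{-k^2}$. Summing over strings gives

$$\frac12<\sum_r\binom{N+k}{r}\Big(\frac2k\Big)^r2^{-k^2}=2^{-k^2}\Big(1+\frac2k\Big)^{N+k}\le2^{-k^2}e^{2(N+k)/k}.$$

Thus $N+k>\tfrac12(\ln2)\,k(k^2-1)\ge(k^3-k)/3$, and so $N\ge(k^3-4k)/3$. $\square$
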